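# Barron boundaries under margin conditions: LWE-hardness of distribution-free learning, even with exact queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A set with a Barron boundary can be learned from a number of samples polynomial in the dimension $d$ and the inverse margin $1/\mu$, under every distribution that respects the margin. We show that, if the learning with errors problem (LWE) is hard, no polynomial-time algorithm does this for every such distribution. The result holds for a single boundary function of Barron constant one and for arbitrary hypotheses. It holds even if, during training, the learner may evaluate the boundary function exactly anywhere in its domain, the unit cube.

If LWE is exponentially hard, beating random guessing by a constant takes worst-case time $\exp(\Omega(K/\log K))$, where $K=\min(d,1/\mu)$. Linear programming over polynomials takes time $\exp(O(K\log(d/\mu)))$ and makes no queries. Under this assumption, the exponent is thus determined up to logarithmic factors. The proof shows that a Barron function can vanish exactly wherever a digital signature is invalid, at a cost linear in the number of bits checked.

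## 1 Introduction

### 1.1 Motivation

#### 1.1.1 Barron Boundaries and the Margin Condition

Barron [3] showed that functions with a bounded first Fourier moment are approximated by shallow neural networks at a rate independent of the dimension. Fourmann [13] studies classifiers whose boundary is locally the graph of such a function, when no data fall within distance $\mu$ of the boundary. A network that approximates the boundary to within $\mu$ then makes no error.

For one boundary piece of Barron constant one, [13, Theorem 4.3] bounds the risk of empirical risk minimization on $n$ samples by

$$O\Big(\frac{d^3}{\mu^2}\log\frac d\mu\cdot\frac{\log n}{n}\Big). \tag{1}$$

Nothing is assumed about the distribution except the margin.

#### 1.1.2 Samples and Time

The bound (1) removes the curse of dimensionality from the sample size and from the network size. It leaves open the time needed to find the network. We ask whether any algorithm, with any kind of hypothesis, avoids the curse in time as well.

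#### 1.1.3 Queries

A negative answer for random samples alone would not settle the matter. Finding a hidden frequency from random samples is a classical hard problem, but it often becomes easy once the learner chooses where to evaluate the function. A learner that can ask for labels can also locate the boundary on any vertical line by bisection, gaining one digit per question.

We therefore give the learner the boundary function itself, as an exact black box. Its remaining task is to replace the box by a predictor that works on the data.

### 1.2 Related Work

Classifiers with Barron boundaries were introduced by Caragea, Petersen and Voigtlaender [6]. García and Petersen proved upper [14] and lower [15] bounds on the risk under margin conditions with a finite exponent. These results concern sample size and approximation.

For random examples, cryptographic hardness is known for intersections of halfspaces [22], shallow networks [10] and periodic neurons [28]. Our way of hiding labels by Regev's encryption [26] follows [22].

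With queries, the known results for shallow models are largely positive.

- Functions with a small Fourier $\ell^1$ norm, and majorities of parities, are learnable in polynomial time under the uniform distribution on the Boolean cube [23, 19].
- Finite shallow ReLU networks are learnable in polynomial time under the Gaussian distribution [8].
- Such networks can be recovered exactly under a general position assumption [9], which gives a good predictor for every distribution.
- Queries also speed up the agnostic learning of multi-index models under the Gaussian distribution [11].

The closest negative result is that of Angluin and Kharitonov [2], who attach digital signatures to examples to make Boolean queries useless. See also [12] for intersections of halfspaces. Hardness with real-valued queries is known for deeper networks [7].

The direct adaptation of the signature method to a shallow model adds a penalty for each failed check. This hides the sign of the target, but a learner who sees real values can subtract the penalty. We need a multiplicative mask that vanishes exactly and stays in the Barron class. We know of no earlier computational lower bound for the Barron class with exact queries.

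### 1.3 Our Contribution

Our main result is Theorem 4.1. It turns a query learner that works for every distribution, with $\min(d,1/\mu)$ of order $\kappa\log\kappa$, into an attack on LWE in dimension $\kappa$. The loss in time and success probability is polynomial.

For $\mu=1/d$, the resources needed to reach risk $1/4$ in the worst case are as follows.

| Resource | Bound | Assumption |
|---|---|---|
| Samples | polynomial in $d$, by (1) | none |
| Time, without queries | at most $2^{O(d)}$ | none |
| Time, with exact queries | superpolynomial in $d$ | LWE |
| Time, with exact queries | at least $2^{\Omega(d/\log d)}$ | exponential LWE |

The main new ingredient is the combination of Lemma 3.2 and Theorem 3.3. It enforces any system of linear congruences on $p$ bits exactly, with Barron constant $O(p)$, however many congruences there are. The nearly optimal exponent also needs signatures that can be checked by congruences on only $O(\kappa\log\kappa)$ bits. We assemble these from known lattice techniques.

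Two further results follow. Corollary 4.3 shows, under the same assumptions, that Barron's approximation theorem has no efficient black-box version valid for all measures. Theorem 4.4 shows, under a stronger form of LWE, that polynomial time does not suffice even when the learner knows the distribution.

### 1.4 Outline

Section 2 defines the problem and gives the upper bound. Section 3 constructs the boundaries. Section 4 proves the lower bounds. The appendices contain two proofs based on known techniques.

### 1.5 Discussion

Some computational assumption is unavoidable: if $\mathsf P=\mathsf{NP}$, a small network consistent with the sample can be found in polynomial time.

Our hard distributions are highly structured, and we claim nothing about uniform or Gaussian data. They satisfy the hypotheses of (1), so those hypotheses alone do not guarantee efficient learning.

Queries are confined to the cube on which the boundary function is defined, and the proof uses this. For fixed $\mu$, the upper bound is a polynomial in $d$ whose degree grows with $1/\mu$. We do not determine whether queries can make that degree independent of $\mu$.

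### 1.6 Notations

- For $x\in\mathbb R^d$, we write $x^d=(x_1,\dots,x_{d-1})$, as in [13].
- We write $[\![a,b]\!]=[a,b]\cap\mathbb Z$, and $\mathbf e_j$ for the $j$-th standard basis vector.
- The Fourier transform is $\hat g(\xi)=\int g(t)e^{-i\xi t}\,dt$.
- Distances between probability laws are in total variation.
- For a modulus $q$, put $\ell=\lceil\log_2q\rceil$. The map $\operatorname{bin}:\mathbb Z_q^r\to\{0,1\}^{r\ell}$ writes each coordinate in binary. The linear map $G$ is given by $(Gw)_i=\sum_{l=0}^{\ell-1}2^lw_{i,l}$, so that $G\operatorname{bin}(v)=v$.

## 2 General Framework for Learning with Queries under Margin Condition

**Definition 2.1** ([6, Definition 2.1]). Let $d\ge2$, $X=[0,1]^{d-1}$ and $|\xi|_X=\sup_{x\in X}|\langle\xi,x\rangle|$. A function $b:X\to\mathbb R$ has *Barron constant* $C$ if, for some $c\in[-C,C]$ and some measurable $\Gamma:\mathbb R^{d-1}\to\mathbb C$,

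$$b(x)=c+\int(e^{i\langle x,\xi\rangle}-1)\Gamma(\xi)\,d\xi\quad(x\in X),\qquad \int|\xi|_X|\Gamma(\xi)|\,d\xi\le C.$$

Note that $\|\xi\|_1/2\le|\xi|_X\le\|\xi\|_1$.

**Definition 2.2.** Let $0<\mu\le1$. An instance of the problem $\mathcal P(d,\mu)$ consists of:

- a function $b:X\to[0,1]$ of Barron constant $1$;
- a distribution $\mathcal D$ on $[0,1]^d$ under which the Euclidean distance to the graph of $b$ exceeds $\mu$ almost surely.

The label of $x$ is $h_b(x)=\mathbb 1_{b(x^d)\le x_d}$.

**Definition 2.3.** A *learner* for $\mathcal P(d,\mu)$ is a classical randomized algorithm with two phases.

1. During training, it may draw examples $(x,h_b(x))$ with $x\sim\mathcal D$. It may also choose rational points of $X$ adaptively and receive the values of $b$ there. Rational values are returned as exact fractions. Other real numbers are read digit by digit.
2. It then receives a fresh $x\sim\mathcal D$ and predicts its label. It keeps its memory, but has no further examples or queries.

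Its *risk* on an instance is the overall probability of a wrong prediction. It has *cost* $T\ge d$ if its program length and its total number of bit operations are at most $T$.

**Definition 2.4** (LWE [26]). For each large $\kappa$, fix a prime $q\in[\kappa^7,2\kappa^7]$ and put $m=8\kappa$. Let $\chi$ be the rounded centered Gaussian of standard deviation $\kappa$, conditioned on $[-\kappa^2,\kappa^2]$.

To draw a *planted* matrix $A\in\mathbb Z_q^{\kappa\times m}$, draw $s\in\mathbb Z_q^\kappa$ uniformly subject to $s_\kappa=1$, and draw $\eta\sim\chi^m$. The first $\kappa-1$ rows of $A$ are uniform, and the last row is determined by

$$s^\top A=\eta^\top\pmod q. \tag{2}$$

The *advantage* of a Boolean circuit is the absolute difference between its acceptance probabilities on planted and on uniform matrices. We use two assumptions.

- **LWE:** for every $a>0$ and all large $\kappa$, no circuit of size $\kappa^a$ has advantage at least $\kappa^{-a}$.
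- **Exponential LWE:** for some $a>0$ and all large $\kappa$, no circuit of size $2^{a\kappa}$ has advantage at least $2^{-a\kappa}$.

This is decision LWE with a polynomial modulus and linearly many samples. Regev [26] gives a quantum reduction to it from worst-case lattice problems, and the best known attacks take exponential time. Our reductions use nothing about $\chi$ except its support. They may make random choices, since these can be fixed without decreasing the advantage.

We first record what the standard polynomial method gives (compare [16]). The proof is in Appendix A.

**Proposition 2.5.** *Let $k=\lceil44/\mu\rceil$ and $P=\binom{d-1+k}{k}$. For every $n\ge2$, there is a learner for $\mathcal P(d,\mu)$ that uses $n$ examples and no queries. Its risk is $O(P\log n/n)$ on every instance, and its cost is polynomial in $P$ and $n$.*

## 3 Encoding of a Signed Data Set by a Barron Boundary

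The construction has two parts. We first transfer functions on the Boolean cube to Barron boundaries. We then describe signatures that this transfer can check.

**Definition 3.1.** A function $F:\{0,1\}^p\to\mathbb R$ has *phase norm at most $W$* if there is a finite or countable expansion

$$F(\omega)=\sum_r a_re^{i\langle\theta_r,\omega\rangle},\qquad \theta_r\in\mathbb R^p,\quad a_r\in\mathbb C,\quad\sum_r|a_r|\le W.$$

This is the classical Wiener algebra norm restricted to the Boolean cube. Norms built from such phases are also used in [29]. Multiplying expansions shows that the norm is submultiplicative.

**Lemma 3.2.** *The indicator of the solutions in $\{0,1\}^p$ of any finite system of linear congruences has phase norm at most $1$. The moduli may differ.*

*Proof.* The indicator of $\langle a,\omega\rangle\equiv t\pmod r$ is

$$\frac1r\sum_{j=0}^{r-1}e^{2\pi ij(\langle a,\omega\rangle-t)/r}.$$

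Take the product over the system. □

**Remark:** On bits, linear congruences express nonlinear operations. For $g,g',\pi,\pi'\in\{0,1\}$,

$$g+g'\equiv2\pi+\pi'\pmod4\quad\Longleftrightarrow\quad \pi=gg'\ \text{ and }\ \pi'=g\oplus g'. \tag{3}$$

To pass to real inputs, we use the cubic spline

$$\beta(t)=\begin{cases}1-24t^2+48|t|^3&|t|\le1/4,\\ 2(1-2|t|)^3&1/4\le|t|\le1/2,\\ 0&|t|\ge1/2.\end{cases}$$

It is a multiple of the fourfold convolution of $\mathbb 1_{[-1/8,1/8]}$, and

$$\hat\beta(\xi)=\frac38\Big(\frac{\sin(\xi/8)}{\xi/8}\Big)^4\ge0.$$

Let $1\le p\le d-1$. For $x\in X$, define $\omega(x)\in\{0,1\}^p$ by $\omega(x)_j=\mathbb 1_{x_j\ge1/2}$. Given $F$ and $W\ge1$, set

$$b_F(x)=\frac12+\frac{F(\omega(x))}{30Wp}\prod_{j=1}^p\beta\Big(2x_j-\frac12-\omega(x)_j\Big). \tag{4}$$

An exact query to $b_F$ can thus be answered from one value of $F$.

For $\omega\in\{0,1\}^p$, let $x(\omega)\in[0,1]^d$ have coordinates $1/4+\omega_j/2$ for $j\le p$, and $1/2$ for $j>p$.

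**Theorem 3.3.** *Suppose that $F$ has phase norm at most $W$. Then $b_F$ maps $X$ into $[0,1]$ and has Barron constant $1$. If $F(\omega)=(-1)^y$ with $y\in\{0,1\}$, then $x(\omega)$ has label $y$, and its distance from the graph of $b_F$ exceeds $1/(45Wp)$.*

*Proof.* Say that a function has *mass* at most $M_0$ and *moment* at most $M_1$ if it equals $\int e^{i\langle x,\xi\rangle}\Gamma(\xi)\,d\xi$, where $\int|\Gamma|\le M_0$ and $\int\|\xi\|_1|\Gamma|\le M_1$.

**Step 1: one phase in one variable.** For $\theta\in\mathbb R$, put

$$g_\theta(t)=\sum_{k\in\mathbb Z}e^{ik\theta}\beta(t-k).$$

The function $e^{-i\theta t}g_\theta(t)$ is $1$-periodic. Its Fourier coefficients are $\hat\beta(\xi_j)$, where $\xi_j=\theta+2\pi j$. Hence

$$g_\theta(t)=\sum_{j\in\mathbb Z}\hat\beta(\xi_j)e^{i\xi_jt}.$$

The series may be differentiated twice, since $\hat\beta(\xi)=O(\xi^{-4})$. Near zero we have $g_\theta=\beta$, so

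$$\sum_j\hat\beta(\xi_j)=\beta(0)=1,\qquad \sum_j\xi_j^2\hat\beta(\xi_j)=-\beta''(0)=48.$$

The coefficients are nonnegative. Their absolute sum is therefore exactly $1$, and Cauchy–Schwarz gives $\sum_j|\xi_j|\hat\beta(\xi_j)\le7$.

**Step 2: from series to integrals.** Put $L=d^2$ and

$$\psi=\mathbb 1_{[-L-2,L+2]}*\tfrac1{2L}\mathbb 1_{[-L,L]}*\tfrac12\mathbb 1_{[-1,1]}.$$

Then $\psi=1$ on $[0,1]$.

Bound the transform of the third factor by $1$, and apply Cauchy–Schwarz and Plancherel to the other two. This shows that $\psi$ has mass at most $\rho=\sqrt{1+2/L}$. Bounding the transform of the first factor by $2/|\xi|$ instead shows that $\psi$ has moment at most

$$2\cdot(2L)^{-1/2}\cdot2^{-1/2}=1/d.$$

By Step 1, the function $t\mapsto g_\theta(2t-1/2)\psi(t)$ has mass at most $\rho$ and moment at most $14\rho+1/d$.

**Step 3: products.** For $\theta\in\mathbb R^p$, consider

$$f_\theta(x)=\prod_{j=1}^pg_{\theta_j}(2x_j-1/2)\prod_{j=1}^{d-1}\psi(x_j).$$

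Since $\rho^d\le e^{1/d}\le2$, its mass is at most $2$. Its moment is at most

$$\rho^{d-2}\Big(14\rho p+\frac{d-1}d\Big)\le2(14p+1)\le30p.$$

For $x\in X$, the support of $\beta$ gives

$$f_\theta(x)=e^{i\langle\theta,\omega(x)\rangle}\prod_{j=1}^p\beta\Big(2x_j-\frac12-\omega(x)_j\Big).$$

Thus $b_F-1/2$ agrees on $X$ with $(30Wp)^{-1}\sum_ra_rf_{\theta_r}$, which has finite mass and moment at most $1$. Also $|F|\le W$, so $|b_F-1/2|\le1/30$. Definition 2.1 holds with $c=b_F(0)$.

**Step 4: the margin.** The moment bound makes $b_F$ $1$-Lipschitz. Hence $x_d-b_F(x^d)$ is $\sqrt2$-Lipschitz for the Euclidean norm. It vanishes on the graph and equals $-F(\omega)/(30Wp)$ at $x(\omega)$. This gives both the label and the distance, since $30\sqrt2<45$. □

**Remark:** The points $x(\omega)$ are at distance at least $1/4$ from the faces of the cube. They therefore also satisfy the margin condition of [13, Theorem 4.3], which refers to the whole boundary of the set $\{x\in[0,1]^d:h_b(x)=1\}$.

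We turn to the signatures. Take $\kappa,q,m$ as in Definition 2.4. Put $h=(q-1)/2$ and $Y=\kappa m\ell$, and let $Z$ be the least power of two with $Z\ge4mY$. Then $Z=O(\kappa^3\log\kappa)$, so for large $\kappa$,

$$2Zm\kappa^2<h. \tag{5}$$

For $t\le\kappa$, fix a binary linear code $\mathcal T\subset\{0,1\}^m$ of dimension $t$ and minimum distance at least $\kappa$. The greedy Gilbert–Varshamov construction provides one, because

$$2^\kappa\sum_{i<\kappa}\binom{8\kappa}i\le(16e)^\kappa<2^m.$$

We call the elements of $\mathcal T$ *tags*.

Let $V\in\mathbb Z_q^{\kappa\times m}$ be the Vandermonde matrix with nodes $1,\dots,m$, and put $H_\tau=V\operatorname{diag}(\tau)$. Any $\kappa$ columns of $V$ are independent. Therefore

$$H_\tau-H_{\tau'}\ \text{ has rank }\kappa\text{ for distinct tags }\tau,\tau'. \tag{6}$$

**Definition 3.4.** A *key* is a tuple

$$(A,B,E,u)\in\mathbb Z_q^{\kappa\times m}\times\mathbb Z_q^{\kappa\times m\ell}\times\mathbb Z_q^{\kappa\times\kappa\ell}\times\mathbb Z_q^\kappa.$$

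A *word* $\omega=(\tau,c,z,w,\pi,\pi')$ consists of:

- a vector $\tau\in\{0,1\}^m$;
- a *message* $c\in\{0,1\}^{\kappa\ell}$;
- a vector $z\in[\![0,Z-1]\!]^m$, written in binary;
- vectors $w,\pi,\pi'\in\{0,1\}^{m\ell}$.

The word is *valid* if $\tau\in\mathcal T$ and

$$\tau_i+w_{i,l}\equiv2\pi_{i,l}+\pi'_{i,l}\pmod4\quad\text{for all }i,l,$$

$$Az+Bw+VG\pi\equiv Ec+u\pmod q.$$

A word has

$$p=m+\kappa\ell+m\log_2Z+3m\ell=O(\kappa\log\kappa) \tag{7}$$

bits. Membership in $\mathcal T$ is a system of congruences modulo $2$. By Lemma 3.2, the indicator $\operatorname{val}$ of the valid words has phase norm at most $1$.

By (3), the vectors $\pi,\pi'$ of a valid word are determined by $\tau,w$, and the last congruence reads

$$Az+(B+H_\tau G)w=Ec+u. \tag{8}$$

**Definition 3.5.** The *reference signing* of a table of messages $(c_\tau)_{\tau\in\mathcal T}$ is the following experiment. Draw a uniform key. Independently for each tag $\tau$, draw $(z,v)$ uniformly from

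$$S_\tau=\big\{(z,v)\in[\![0,Z-1]\!]^m\times\mathbb Z_q^m:\ Az+B\operatorname{bin}(v)+H_\tau v=Ec_\tau+u\big\}.$$

Let $\omega_\tau$ be the valid word beginning with $(\tau,c_\tau,z,\operatorname{bin}(v))$. Output the key and the words $(\omega_\tau)$, or abort if some $S_\tau$ is empty.

We use the leftover hash lemma in the following form. It applies because $q$ is prime, so that the maps $r\mapsto Ar$ form a universal hash family.

**Lemma 3.6** ([17]). *Let $A\in\mathbb Z_q^{\kappa\times m}$ be uniform. Let $r_1,\dots,r_J$ be independent of each other and of $A$, each uniform on a subset of $\mathbb Z_q^m$ with at least $\kappa^m$ elements. Then $(A,Ar_1,\dots,Ar_J)$ is within distance $J\sqrt{q^\kappa/\kappa^m}$ of uniform.*

For large $\kappa$, this distance is at most $J(2/\kappa)^{\kappa/2}\le J2^{-5\kappa}$. From now on, put $\delta=2^{-3\kappa}$.

**Proposition 3.7.** *For large $\kappa$, the reference signing aborts with probability at most $\delta$. Moreover, there is a randomized procedure with the following properties. It receives a table $(c_\tau)$, a matrix $A$, a tag $\tau^*$ and an index $j\le\kappa\ell$. In time polynomial in $\kappa$ and $|\mathcal T|$, it outputs a key and words $(\omega_\tau)$, or aborts.*

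*i) For every fixed table, $\tau^*$ and $j$, if $A$ is uniform, the output is within distance $\delta$ of the reference signing.*

*ii) If $A$ is planted, every word with tag $\tau^*$ that is valid for the output key satisfies $c_j=c_{\tau^*,j}$.*

The proof is in Appendix B.

## 4 Related Complexity Bounds

We now sign a table of encrypted labels. The boundary will decrypt the message on valid words and will be exactly flat on all other words.

**Theorem 4.1.** *There are absolute constants $c_1,c_2$ such that the following holds for all large $\kappa$. Let*

$$\min(d,1/\mu)\ge c_1\kappa\log\kappa.$$

*Suppose that a learner of cost $T\le2^{\kappa/3}$ has risk at most $1/2-1/T$ on every instance of $\mathcal P(d,\mu)$. Then a circuit of size at most $(\kappa T)^{c_2}$ has advantage at least $(\kappa T)^{-3}$ in Definition 2.4.*

*Proof.* By (7), we can choose $c_1$ so that $\min(d,1/\mu)\ge90p$. Choose the code with $4T^2\le|\mathcal T|<8T^2$. Its dimension is at most $\kappa$ for large $\kappa$. Throughout, we use (4) with $W=2$ and stop the learner after $T$ operations.

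**Step 1: an experiment.** Given $\tilde A\in\mathbb Z_q^{\kappa\times m}$, draw independently for each tag a uniform label $y_\tau\in\{0,1\}$ and a uniform $r_\tau\in[\![0,\kappa-1]\!]^m$. Set

$$c_\tau=\operatorname{bin}(\tilde Ar_\tau+y_\tau h\,\mathbf e_\kappa).$$

Apply the reference signing to this table. Let $\mathcal D$ be uniform on the points $x(\omega_\tau)$, and give $x(\omega_\tau)$ the label $y_\tau$.

Run the learner on these examples. Answer its queries by formula (4) applied to

$$F'(\omega)=\begin{cases}(-1)^{y_\tau}&\text{if }\omega\text{ is valid and has tag }\tau,\\0&\text{if }\omega\text{ is invalid.}\end{cases}$$

Finally, test it on $x(\omega_\tau)$ for a fresh uniform tag $\tau$. We consider two events.

- $\mathsf{Right}$: the prediction equals $y_\tau$.
- $\mathsf{Forge}$: for some query $x$, the word $\omega(x)$ is valid and its message differs from the table entry for its tag.

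If the signing aborts, neither event occurs. Write $\mathbb P_{\rm pl}$ and $\mathbb P_{\rm un}$ for probabilities when $\tilde A$ is planted and uniform, respectively.

**Step 2: a planted matrix gives a true instance.** Let $s^\top\tilde A=\eta^\top$ as in (2). Let $\varphi$ be the continuous $1$-periodic function that equals $1$ on $[-1/8,1/8]$, equals $-1$ on $[3/8,5/8]$, and is affine in between.

On the circle, $\varphi$ is the convolution of $\operatorname{sign}\cos(2\pi t)$ with $4\cdot\mathbb 1_{[-1/8,1/8]}$. These functions have $L^2$ norms $1$ and $2$. By Cauchy–Schwarz, the Fourier coefficients of $\varphi$ have absolute sum at most $2$. Since $s^\top Gc$ is linear in the bits of $c$, the function

$$F(\omega)=\operatorname{val}(\omega)\,\varphi(s^\top Gc/q)$$

has phase norm at most $2$.

For the table entries,

$$s^\top Gc_\tau\equiv\eta^\top r_\tau+y_\tau h\pmod q,\qquad|\eta^\top r_\tau|\le m\kappa^3\le q/16.$$

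Hence $\varphi(s^\top Gc_\tau/q)=(-1)^{y_\tau}$. By Theorem 3.3, $(b_F,\mathcal D)$ is an instance of $\mathcal P(d,\mu)$ with the prescribed labels.

The same calculation shows that $F=F'$ on every word that does not cause $\mathsf{Forge}$. Unless this event occurs, the experiment coincides with a run on the true instance with the same random choices. Allowing for an abort, we obtain

$$\mathbb P_{\rm pl}(\mathsf{Right}\cup\mathsf{Forge})\ge\frac12+\frac1T-\delta. \tag{9}$$

**Step 3: a uniform matrix hides the labels.** Let $\tilde A$ be uniform. By Lemma 3.6, replacing all the vectors $\tilde Ar_\tau$ by independent uniform vectors changes probabilities by at most $\delta$. After this replacement, the table, the key and the words are jointly independent of the labels.

Each example and each answer to a query reads at most one label, so training reads at most $T$ labels. The test tag belongs to one of them with probability at most $T/|\mathcal T|\le1/(4T)$. Otherwise its label is a fair bit independent of the prediction. Thus

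$$\mathbb P_{\rm un}(\mathsf{Right})\le\frac12+\frac1{4T}+\delta. \tag{10}$$

**Step 4: the first circuit.** On input $\tilde A$, run the experiment, but sign by Proposition 3.7 with a fresh uniform $A$ and arbitrary $\tau^*,j$. Accept if $\mathsf{Right}\cup\mathsf{Forge}$ occurs.

The secret $s$ is not used. Validity is easy to test, and (4) can be evaluated exactly at a rational point in time polynomial in its length. So the circuit has size polynomial in $\kappa T$. By Proposition 3.7 i), its acceptance probabilities are within $\delta$ of the corresponding probabilities in the experiment.

If its advantage is at least $1/(4T)$, we are done. Otherwise (9) gives

$$\mathbb P_{\rm un}(\mathsf{Right}\cup\mathsf{Forge})\ge\frac12+\frac3{4T}-3\delta.$$

Together with (10), this yields

$$\mathbb P_{\rm un}(\mathsf{Forge})\ge\frac1{2T}-4\delta\ge\frac1{4T}.$$

**Step 5: the second circuit.** Let $\mathsf{Forge}(\tau^*,j)$ be the event that some queried word is valid, has tag $\tau^*$, and satisfies $c_j\ne c_{\tau^*,j}$. These $|\mathcal T|\kappa\ell$ events cover $\mathsf{Forge}$. We can therefore fix a pair with

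$$\mathbb P_{\rm un}(\mathsf{Forge}(\tau^*,j))\ge\frac1{32T^3\kappa\ell}.$$

On input $A$, draw a uniform $\tilde A$ and run the experiment, signing by Proposition 3.7 with this $A,\tau^*,j$. Accept if $\mathsf{Forge}(\tau^*,j)$ occurs. This circuit also has size polynomial in $\kappa T$.

If $A$ is planted, it never accepts, by part ii). If $A$ is uniform, part i) shows that it accepts with probability at least

$$\frac1{32T^3\kappa\ell}-2^{-3\kappa}\ge(\kappa T)^{-3}.$$

The last inequality holds for large $\kappa$, because $T^3\le2^\kappa$ and $\ell=O(\log\kappa)$. □

**Remark:** The simulation knows the formula (4) on the whole box $\{x':\omega(x')=\omega(x)\}$ containing a query $x$. The theorem therefore remains true if each query returns that formula, and in particular if it returns the gradient.

**Corollary 4.2.** *Let $T(d,\mu)$ be the least cost of a learner with risk at most $1/4$ on every instance of $\mathcal P(d,\mu)$. Put $K=\min(d,1/\mu)$.*

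*i) Under LWE, $T(d,1/d)$ is not bounded by any polynomial in $d$.*

*ii) Under exponential LWE, there are $c,c'>0$ such that, whenever $K$ is large enough,*

$$\exp\Big(\frac{cK}{\log K}\Big)\le T(d,\mu)\le\exp\Big(c'K\log\frac d\mu\Big).$$

*In particular, $2^{\Omega(d/\log d)}\le T(d,1/d)$, and also $T(d,1/d)\le2^{O(d)}$. The upper bounds are unconditional and use no queries. The lower bounds hold with $1/4$ replaced by any constant below $1/2$.*

*Proof.* Let $\kappa$ be the largest integer with $c_1\kappa\log\kappa\le K$, so that $\kappa=\Theta(K/\log K)$. Since $T\ge d$, a fixed risk below $1/2$ is at most $1/2-1/T$ for large $K$.

By Theorem 4.1, a cost polynomial in $\kappa$ contradicts LWE. A cost at most $2^{a'\kappa}$, for a small enough constant $a'>0$, contradicts exponential LWE. This proves the lower bounds.

For the upper bounds, apply Proposition 2.5 with $n=O(P\log P)$. We have $P\le(d+k)^{\min(d,k)}$, and $P\le2^{45d}$ when $\mu=1/d$. □

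The same obstruction applies to approximation. By [6, Proposition 2.2], a function of Barron constant $1$ is uniformly within $\varepsilon$ of a shallow ReLU network with $O(d/\varepsilon^2)$ neurons and bounded weights.

**Corollary 4.3.** *Suppose that an algorithm receives samples from a probability measure $\nu$ on $X$ and exact queries to a function $b$ of Barron constant $1$. Suppose that, for all $b$ and $\nu$, it produces a function $g$ with $\mathbb E\|g-b\|^2_{L^2(\nu)}\le\varepsilon^2$. Count one evaluation of $g$, without queries, as part of its cost.*

*Under LWE, the cost is not polynomial in $d$ for $\varepsilon=1/d$. Under exponential LWE, it is at least $\exp(\Omega(K/\log K))$ for large $K=\min(d,1/\varepsilon)$.*

*Proof.* We may assume $\varepsilon\ge1/d$. Put $\mu=4\varepsilon$, and let $\nu$ be the law of $x^d$ under $\mathcal D$. Predict by comparing $g(x^d)$ with $x_d$ to accuracy $\mu/2$. An error forces $|g(x^d)-b(x^d)|\ge2\varepsilon$, which has probability at most $1/4$ by Markov's inequality. Apply Corollary 4.2. □

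**Remark:** An exact oracle for $b$ is an oracle with error at most $d^{-a}$ for a shallow network with $O(d^{2a+1})$ neurons. So, under LWE and for each fixed $a\ge2$, no polynomial-time algorithm learns shallow ReLU networks to $L^2$ error $1/(2d)$ under every distribution from queries with adversarial error $d^{-a}$. This contrasts with the recovery from exact values in [9].

In Theorem 4.1, the learner cannot generate points from $\mathcal D$ by itself. We finally remove this restriction, at the price of a stronger assumption and without the sharp exponent.

**Assumption (R).** For each $\kappa$, put $t=\lceil\log^2\kappa\rceil$. There are an even modulus $q$ and an integer $m'$, with $\log q$ and $m'$ polynomial in $\kappa$, and a random public circuit $a:\{0,1\}^t\to\mathbb Z_q^{m'}$ of polynomial size, with the following property. For a uniform secret $s\in\mathbb Z_q^{m'}$, let the bit $y(i)$ indicate which half of $\mathbb Z_q$ contains $\langle a(i),s\rangle$. Then polynomial-size circuits that know $a$ and have oracle access cannot distinguish $y$ from a random function with inverse-polynomial advantage.

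Boneh, Lewi, Montgomery and Raghunathan [5, Theorem 5.1] prove this with $m'=\kappa\lceil\log_2 q\rceil$ and with $a(i)$ the first row of $A_{i_1}\cdots A_{i_t}$, for two public binary matrices $A_0,A_1$. Their hypothesis is the hardness of LWE in dimension $\kappa$ with a Gaussian noise rate $\alpha$ satisfying $\alpha(m')^t\le\kappa^{-\omega(1)}$. Thus (R) follows from LWE with a quasi-polynomial modulus-to-noise ratio.

**Theorem 4.4.** *Under (R), no learner of cost polynomial in $d$ has risk at most $1/4$ on every instance of $\mathcal P(d,1/d)$. This holds even if $\mathcal D$ is restricted to distributions sampled by a circuit of size $O(d)$, and the learner is given that circuit.*

*Proof.* We include a public computation in the input, as in [21] and in the encoded-input functions of [4]. Write the circuit for $\operatorname{bin}(a(i))$ using constants and gates of the form (3). A word lists the input and all wire values, and has $p=\kappa^{O(1)}$ bits. The correct transcripts $\omega_i$ are exactly the solutions of a system of linear congruences.

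The function on $\mathbb Z_q$ that equals $1$ on one half and $-1$ on the other has mean zero. Its Fourier coefficients are bounded by $1/|j|$ for $0<|j|\le q/2$, by summing a geometric series. Moreover, $\langle a(i),s\rangle$ is linear in the output wires.

Define $F(\omega_i)=(-1)^{y(i)}$, and $F=0$ on all other words. By Lemma 3.2, $F$ has phase norm at most $W=2\lceil1+\ln q\rceil$. Put $d=45Wp$, and let $\mathcal D$ be the law of $x(\omega_i)$ for uniform $i$. By Theorem 3.3, $(b_F,\mathcal D)$ is an instance of $\mathcal P(d,1/d)$. Its sampler has size $O(d)$ and depends only on $a$.

Each example and each query can be simulated with at most one call to $y$, and one more call checks the prediction. If $y$ is replaced by a random function, a learner of cost $T$ is right with probability at most $1/2+T2^{-t}$. For polynomial $T$, this is $1/2+o(1)$. Success probability $3/4$ for the true $y$ therefore contradicts (R). □

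## A Proof of Proposition 2.5

**Step 1: approximation.** Put $\Lambda=8/\mu$. In Definition 2.1, the frequencies with $|\xi|_X>\Lambda$ contribute at most $2/\Lambda=\mu/4$ in absolute value.

For the other frequencies, replace $e^{i\langle x,\xi\rangle}-1$ by its Taylor polynomial of degree $k$. Since $k\ge2e\Lambda$, the error is at most

$$\frac{|\xi|_X^{k+1}}{(k+1)!}\le|\xi|_X\Big(\frac{e\Lambda}k\Big)^k\le2^{-k}|\xi|_X.$$

Integrate, take real parts, and use $2^{-k}\le\mu/4$. This gives a real polynomial $Q$ of degree at most $k$ with $\sup_X|b-Q|\le\mu/2$.

**Step 2: estimation.** Truncate every coordinate of every data point to accuracy $\mu/12$. The function $b$ is $2$-Lipschitz for the maximum norm, so this changes $x_d-b(x^d)$ by at most $\mu/4$. Almost surely, every truncated example $(x,y)$ then satisfies

$$(2y-1)\big(x_d-Q(x^d)\big)\ge\mu/4\ge1/k.$$

Requiring the left side to be at least $1/k$ on the sample is thus a feasible linear program in the $P$ coefficients of $Q$. Since $P\ge\max(d,k)$, it can be solved in time polynomial in $P$ and $n$.

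Predict by $\mathbb 1_{Q(x^d)\le x_d}$ on the truncated test point. These classifiers form a class of VC dimension at most $P+1$, and the chosen one has no empirical error. The realizable bound [27, Theorem 6.8] gives expected risk $O(P\log n/n)$. □

## B Proof of Proposition 3.7

Equation (8) is a variant of the tag-based signatures of [25, 20], with a binary code in place of field multiplication. The trapdoor that works for all tags but one comes from [1, 25], and the rejection sampler follows [24]. Binding one hidden position is the idea of [18].

**Step 1: the key.** Draw $R\in[\![0,\kappa-1]\!]^{m\times m\ell}$ and $R'\in[\![0,\kappa-1]\!]^{m\times\kappa\ell}$ uniformly. Draw $(z^*,v^*)$ uniformly from $[\![0,Z-1]\!]^m\times\mathbb Z_q^m$, and put $w^*=\operatorname{bin}(v^*)$. Define

$$B=AR-H_{\tau^*}G,\qquad E=AR'+h\,\mathbf e_\kappa\mathbf e_j^\top,$$

$$u=Az^*+Bw^*+H_{\tau^*}v^*-Ec_{\tau^*}.$$

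Then $(z^*,v^*)\in S_{\tau^*}$. Use this pair to form $\omega_{\tau^*}$.

**Step 2: the other tags.** For $\tau\ne\tau^*$, the equation defining $S_\tau$ is

$$A\big(z+R\operatorname{bin}(v)\big)+(H_\tau-H_{\tau^*})v=Ec_\tau+u.$$

Draw $\tilde z$ uniformly from $[\![0,Z+Y-1]\!]^m$. By (6), the equation

$$A\tilde z+(H_\tau-H_{\tau^*})v=Ec_\tau+u$$

has exactly $q^{m-\kappa}$ solutions $v$. Draw one uniformly by linear algebra. Put $z=\tilde z-R\operatorname{bin}(v)$, and accept if $z\in[\![0,Z-1]\!]^m$.

The entries of $R\operatorname{bin}(v)$ lie in $[0,Y]$. Hence each element of $S_\tau$ arises from exactly one pair $(\tilde z,v)$, and all these pairs are equally likely. An accepted pair is therefore exactly uniform on $S_\tau$.

Acceptance is certain when $\tilde z\in[\![Y,Z-1]\!]^m$. This has probability at least $1-2mY/Z\ge1/2$. Make up to $5\kappa$ attempts per tag, and abort if they all fail. The total probability of an abort is at most $|\mathcal T|2^{-5\kappa}\le2^{-4\kappa}$. The running time is polynomial in $\kappa$ and $|\mathcal T|$.

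**Step 3: uniform matrices.** First allow unlimited attempts, so that the procedure almost surely does not abort.

Apply Lemma 3.6 to the columns of $R$ and $R'$ and to $z^*$, using $\kappa\le Z<q$. There are at most $2^\kappa$ such vectors for large $\kappa$. Thus $(A,AR,AR',Az^*)$ is within distance $2^{-4\kappa}$ of uniform, and so is the key.

Conditionally on $(A,R,R',u)$, the pair $(z^*,v^*)$ is uniform on $S_{\tau^*}$. By Step 2, the other pairs are independent of it and of each other, and uniform on their sets $S_\tau$. These sets depend only on the key and the table. Given the key, the words therefore have exactly the law of the reference signing.

The unlimited procedure is consequently within distance $2^{-4\kappa}$ of the reference signing. In particular, the latter aborts with probability at most $2^{-4\kappa}$. Restoring the limit on attempts adds at most $2^{-4\kappa}$ to the distance. This proves i).

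**Step 4: planted matrices.** Let $s^\top A=\eta^\top$, with $s_\kappa=1$ and $\|\eta\|_\infty\le\kappa^2$. Take any valid word beginning with $(\tau^*,c,z,w)$. Subtract equation (8) for $\omega_{\tau^*}$ from equation (8) for this word. We get

$$A\Delta=h\,(c_j-c_{\tau^*,j})\,\mathbf e_\kappa,\qquad \Delta=z-z^*+R(w-w^*)-R'(c-c_{\tau^*}).$$

The integer vector $\Delta$ satisfies $\|\Delta\|_\infty\le Z+2Y\le2Z$. Multiplying by $s^\top$ gives

$$\eta^\top\Delta\equiv h\,(c_j-c_{\tau^*,j})\pmod q.$$

By (5), $|\eta^\top\Delta|\le2Zm\kappa^2<h$. No integer of absolute value less than $h$ is congruent to $\pm h$ modulo $q=2h+1$. Hence $c_j=c_{\tau^*,j}$, which proves ii). □
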